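\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\bs#1{{\boldsymbol{#1}}}
\def\bX{\bs X}\def\bZ{\bs Z}\def\bS{\bs S}\def\bF{\bs F}\def\bW{\bs W}
\def\bI{\bs I}\def\bL{\bs L}\def\bE{\bs E}\def\bA{\bs A}\def\bG{\bs G}\def\bU{\bs U}
\def\bx{\bs x}\def\by{\bs y}\def\bz{\bs z}\def\bt{\bs t}\def\ba{\bs a}\def\bb{\bs b}
\def\bPi{\bs\Pi}\def\bGamma{\bs\Gamma}\def\bsigma{\bs\sigma}\def\bmu{\bs\mu}
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cP{\mathcal P}
\def\that{\widehat\theta}\def\ehat{\widehat\eta}
\def\tr{{\rm tr}}\def\Var{{\rm Var}}\def\HS{{\rm HS}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}

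\title{\bf\large Optimal Tests for Multivariate Normality with Data Missing at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
We study tests of multivariate normality for data that are missing at random, in arbitrary patterns and by an unknown mechanism. We construct a test that has the prescribed level for every sample size and every mechanism. If complete cases have positive probability, the test is consistent against every alternative that any test can detect. If they form a nonvanishing fraction of the sample, it detects $s$-smooth alternatives whose observed-data law lies at Hellinger distance of order $N^{-2s/(4s+d)}$ from the normal model, for every $s>0$. This is the complete-data minimax rate, and it cannot be improved even if the mechanism is known. No monotonicity, smoothness, or pointwise positivity is required of the mechanism.
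\end{abstract}

\section{Introduction}

Incomplete data are common in clinical trials, cohort studies, and surveys, and they are usually analyzed by likelihood or imputation methods based on the multivariate normal model; cf., Schafer (1997) and Little and Rubin (2002). These methods use the model to extrapolate from the observed to the missing values, so it is important to be able to test the model with the incomplete data.

We consider a random sample of the form
\begin{equation}\label{sample}
O_j=(R_j,\bX_{j,R_j}),\qquad j=1,\ldots,N,
\end{equation}
where $\bX_j$ is $d\times1$, $R_j$ is a subset of $\Omega=\{1,\ldots,d\}$, and only the coordinates of $\bX_j$ in $R_j$ are observed. The data are assumed to be missing at random (MAR; Rubin, 1976):
\begin{equation}\label{mar}
P(R=r\mid\bX=\bx)=\pi_r(\bx_r),\qquad \sum_{r\subseteq\Omega}\pi_r(\bx_r)=1\ \text{ for a.e. }\bx\in\mathbb R^d .
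\end{equation}
The functions $\pi_r\ge0$ are unknown and merely measurable. In particular, we do not assume {\it positivity}, i.e., that $\pi_\Omega$ is bounded away from zero. Positivity fails for logistic dropout, and also when a second measurement is taken only if the first exceeds a threshold.

Yamada, Romer, and Richards (2015) extended the kurtosis test of Mardia (1970) to two-step monotone data that are missing completely at random (MCAR), and showed that their statistic can be computed from data imputed under the null hypothesis; see also Kurita and Seo (2022). Aleksi\'c and Milo\v sevi\'c (2024) and Gaigall and W\"ubbolding (2026) adapted the test of Baringhaus and Henze (1988) to incomplete data. The work closest to ours is that of Morikawa, Kano, and Sugasawa (2026), which covers nonmonotone MAR data. They compare a fitted model, by means of a fixed kernel, with the distribution obtained by completing the data under that model. They prove asymptotic validity of a bootstrap calibration, find the power along fixed local paths, and prove consistency when the limiting discrepancy is positive. For density estimation under MAR and positivity, Ch\'erief-Abdellatif and N\"af (2026) obtained the complete-data rate up to logarithms. We know of no earlier determination of the minimax rate for testing normality under (\ref{mar}).

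In this paper, we show that the rate is
\begin{equation}\label{rho}
\rho_N=N^{-2s/(4s+d)},
\end{equation}
the same as for complete data (Ingster, 1987; Arias-Castro, Pelletier, and Saligrama, 2018), for every mechanism that yields a nonvanishing fraction of complete cases. A single test attains this rate for all such mechanisms. It also has finite-sample level $\alpha$ and is consistent against all detectable alternatives.

There are two obstacles. First, the null distribution of the data depends on $\pi$, and without smoothness assumptions $\pi$ cannot be estimated uniformly well (Robins and Ritov, 1997). Second, although imputation under the null hypothesis eliminates $\pi$, it dilutes the evidence from regions in which complete cases are rare; we shall see that a test which uses only the completed vectors cannot improve on the rate $N^{-1/4}$. We undo the dilution by weighting about $N^{2d/(4s+d)}$ imputed moments by a regularized inverse of their empirical second-moment matrix. There are enough observations for this when $s\ge d/4$. It turns out that when $s<d/4$ the regularization alone is sufficient, so the two arguments together cover all $s$ with no logarithmic loss.

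The paper is arranged as follows. Section \ref{prelim} introduces the operators that describe imputation. In Section \ref{test}, we define the test, show that imputation cannot conceal non-normality, and reduce the problem to a canonical form. In Section \ref{results}, we state the main results and apply them to two-step monotone data. We analyze the two stages of the test in Appendices \ref{appA} and \ref{appB}, and complete the proofs in Appendix \ref{appC}.

\section{Notation and preliminaries}\label{prelim}

Vectors and matrices appear in boldface, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. We write $\phi$ for the density of $N_d(\bs0,\bI)$, $\ip{\cdot}{\cdot}$ for the inner product of $L^2(\phi)$, and $\|\cdot\|_a$ for the norm of $L^a(\phi)$. The dimension $d$ is fixed, and the constants $c,C>0$ may change from line to line. With $s_0=\lceil s\rceil-1$, the H\"older norm $\|g\|_{C^s}$ is the smallest bound for the derivatives of $g$ of orders $0,\ldots,s_0$ and for the $(s-s_0)$-H\"older constants of those of order $s_0$.

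We assume that $\bX$ has a density $p$, with marginal densities $p_r$. Then $O=(R,\bX_R)$ has density $\pi_rp_r$, and the Hellinger distance between two observed-data laws is given by
$$
H_\pi(p,q)^2=\sum_r\int\pi_r\,(\sqrt{p_r}-\sqrt{q_r})^2 .
$$
Let $\Theta$ be the set of pairs $\theta=(\bmu,\bL)$, where $\bL$ is lower triangular with positive diagonal, and let $q_\theta$ be the density of $N_d(\bmu,\bL\bL')$. We regard $\Theta$ both as an open convex subset of a Euclidean space and as a group of maps $\theta\bz=\bmu+\bL\bz$, with identity $\iota$. The null hypothesis is that $p=q_\theta$ for some $\theta$, and the observable departure from it is
\begin{equation}\label{delta}
\delta(p,\pi)=\inf_{\theta\in\Theta}H_\pi(p,q_\theta).
\end{equation}

Fix $\theta$, put $\bZ=\theta^{-1}\bX$, and write the density of $\bZ$ as $f_\theta\phi$. Observing $\bX_r$ is equivalent to observing $\bPi_r\bZ$, where $\bPi_r$ is the orthogonal projection onto the span of the rows of $\bL$ indexed by $r$. For a function $\psi$ on $\mathbb R^d$, let
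$$
\psi^{(r)}(\bz)=\int\psi\big(\bPi_r\bz+(\bI-\bPi_r)\by\big)\phi(\by)\,d\by
$$
be its conditional expectation, under $\phi$, given $\bPi_r\bz$. Define
$$
\cA_\theta\psi(O)=\psi^{(R)}(\bZ),\qquad M_\theta\psi=\sum_r\pi_r\psi^{(r)},
$$
where $\pi_r$ is evaluated at $(\theta\bz)_r$. The imputed value $\cA_\theta\psi(O)$ can be computed without knowledge of $\pi$, and $M_\theta$ is the information operator of Robins, Rotnitzky, and Zhao (1994). We omit $\theta$ when it is clear from the context.

Since $\pi_r$ is a function of $\bPi_r\bz$,
\begin{equation}\label{mean}
E\,\cA\psi(O)=\sum_r\int\pi_r\psi^{(r)}f^{(r)}\phi=\ip{\psi}{Mf},\qquad M1=1 .
\end{equation}
Thus $(Mf)\phi$ is the density of $\bZ$ after the missing values have been drawn from their conditional distribution under $q_\theta$. The operator $M$ is self-adjoint on $L^2(\phi)$ and, by Jensen's inequality,
\begin{equation}\label{jensen}
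0\le\ip{\psi}{M\psi}=\sum_r\int\pi_r(\psi^{(r)})^2\phi\le\|\psi\|_2^2,\qquad E(\cA\psi)^2\le\ip{\psi^2}{Mf}.
\end{equation}
Finally, $f^{(r)}$ is the likelihood ratio $p_r/q_{\theta,r}$ and $(\sqrt x-1)^2\le(x-1)^2$. Hence, for $f\in L^2(\phi)$,
\begin{equation}\label{chi}
H_\pi(p,q_\theta)^2\le\ip{f-1}{M(f-1)} .
\end{equation}

\section{Testing normality with data missing at random}\label{test}

\subsection{The test statistics}

Fix $\alpha\in(0,1)$ and $s>0$. For $N\ge4$, take four disjoint blocks $I_1,\ldots,I_4$ of the sample (\ref{sample}), each of size $n=\lfloor N/4\rfloor$.

{\it First stage.} Let $e_{\bt}(\bz)=\exp({\rm i}\bt'\bz)$, so that $\cA_\theta e_{\bt}(O)=\exp({\rm i}\bt'\bPi_R\bZ-\frac12|(\bI-\bPi_R)\bt|^2)$. Define the function
$$
\Psi_n(\theta):\ \bt\mapsto\frac1n\sum_{j\in I_1}\cA_\theta e_{\bt}(O_j)-e^{-|\bt|^2/2},
$$
and the open set
\begin{equation}\label{C}
\cC=\{\theta\in\Theta:\ \|\Psi_n(\theta)\|_2^2<2/(\alpha n)\}.
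\end{equation}
If $\cC$ is empty, we reject normality. Otherwise we choose any $\that\in\cC$, as a measurable function of the first block, and put
$$
\ehat=\sup_{\theta\in\cC}\Big(\int q_{\that}^2/q_\theta-1\Big)\in[0,\infty].
$$

{\it Second stage.} Let $m=2^J$ be the smallest power of two with $m\ge n^{2/(4s+d)}$. For $l=0,\ldots,J$, divide the box $D_l=[-l-1,l+1)^d$ into dyadic cubes of side $2^l/m$. On each cube, take a Lebesgue-orthonormal basis of the polynomials of degree less than $s$, extend it by zero, and multiply it by
$$
w_l=2^{sl}(l+1)^{d+3}.
$$
Let $\bF(\bz)$ be the $k\times1$ vector formed by all these functions, for all $l$. Set
\begin{equation}\label{SW}
\bS_j=\cA_{\that}\bF(O_j)-\int\bF\phi,\qquad
\bW=\Big(\bI+\frac1n\sum_{j\in I_2}\bS_j\bS_j'\Big)^{-1},\qquad
T=\bar\bS_3'\bW\bar\bS_4,
\end{equation}
where $\bar\bS_3$ and $\bar\bS_4$ are the means of the $\bS_j$ over $I_3$ and $I_4$. With $\ell=4\sup|\bF|^2$, define the nonrandom number
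\begin{equation}\label{v}
v=\min\Big\{4\Big\|\int\bF\bF'\,d\bz\Big\|_\HS,\ \ (1+\ell/n)^2\sqrt k\Big\}.
\end{equation}
We reject normality if
\begin{equation}\label{reject}
\cC=\emptyset\qquad\text{or}\qquad T>(2/\alpha)^{1/2}\,v\,(\ehat+1/n).
\end{equation}

Several ingredients have precedents. The quantity $\|\Psi_n(\theta)\|_2^2$ is a Gaussian-kernel discrepancy of the kind used by Morikawa, et al.\ (2026). For complete data, regularized inverse covariances appear in the kernel tests of Harchaoui, Bach, and Moulines (2007) and Hagrass, Sriperumbudur, and Li (2024). The device of fitting the null model and then allowing for a small $\chi^2$-error is that of Acharya, Daskalakis, and Kamath (2015).

\subsection{An identifiability property of imputation}

Normal imputations move the data toward normality, and it is conceivable that the departures in different patterns could cancel. The following result shows that they cannot cancel exactly. It is a form of the uniqueness of the likelihood factorization under coarsening at random (cf., Gill, van der Laan, and Robins, 1997), for which we give a direct proof.

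\begin{theorem}\label{ident}
If $M_\theta f_\theta=1$ almost everywhere, then $H_\pi(p,q_\theta)=0$.
\end{theorem}

\noindent{\it Proof}. Integrate the identity $\sum_r\pi_rf^{(r)}=1$ against $f\phi$ and against $\phi$. All terms being nonnegative, we obtain
$$
\sum_r\int\pi_r(f^{(r)})^2\phi=1,\qquad \sum_r\int\pi_rf^{(r)}\phi=1 .
$$
Also $\sum_r\int\pi_r\phi=1$, by (\ref{mar}). Therefore $\sum_r\int\pi_r(f^{(r)}-1)^2\phi=0$. $\qed$

\begin{remark}\label{canonical}
Let $\theta_0\in\Theta$, and replace $\bX$ by $\theta_0^{-1}\bX$ and each $\theta$ by $\theta_0^{-1}\theta$. Then $\bZ$, $\bPi_r$, and the test (\ref{reject}) are unchanged. In pattern $r$ we now observe $\bE_r'\bX$, where $\bE_r$ has orthonormal columns, one for each element of $r$, and $\bE_\Omega=\bI$. Further, $\pi_r$ becomes a function of $\bE_r'\bx$, and $\bPi_r$ is the projection onto the column space of $\bL'\bE_r$. Section \ref{prelim} and Theorem \ref{ident} hold for arbitrary $\bE_r$ of this kind. Hence we may assume that $\theta_0=\iota$, and we call this the {\it canonical form}. The $\bE_r$ range over compact sets, which is why our results are uniform over all means and covariance matrices.
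\end{remark}

\section{The null and non-null behavior of the test}\label{results}

For $B\ge4$ and $\tau\in(0,1/2]$, let $\cP(s,B,\tau)$ be the class of pairs $(p,\pi)$ such that $P(R=\Omega)\ge\tau$ and, for some $\theta_0\in\Theta$,
\begin{equation}\label{class}
\|f_{\theta_0}\|_{C^s}\le B,\qquad H_\pi(p,q_{\theta_0})\le B\,\delta(p,\pi).
\end{equation}
That is, the ratio of $p$ to some nearly best-fitting normal density is $s$-smooth. The ratio need not be close to $1$, since $p$ may be far from normal in ways that are seldom or never observed. Our main result is the following.

\begin{theorem}\label{main}
The test (\ref{reject}), which does not depend on $\pi$, $B$, or $\tau$, has the following properties.
\begin{itemize}
\item[(a)] For every $N\ge4$, every nonsingular normal population, and every mechanism (\ref{mar}), the probability of rejection is at most $\alpha$.
\item[(b)] Let $p$ be any density and suppose that $P(R=\Omega)>0$. If $\delta(p,\pi)>0$, then the power tends to $1$ as $N\to\infty$. If $\delta(p,\pi)=0$, then no test of level $\alpha$ has power exceeding $\alpha$.
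\item[(c)] For each $\beta<1$ there is a constant $C=C(d,s,B,\tau,\alpha,\beta)$ such that the power is at least $\beta$ at every $(p,\pi)\in\cP(s,B,\tau)$ with $\delta(p,\pi)\ge C\rho_N$.
\end{itemize}
\end{theorem}

The rate in (c) is optimal for each individual mechanism, even among tests that know the mechanism and the null parameter.

\begin{theorem}\label{lower}
Let $\beta>\alpha$. There are constants $c>0$ and $N_0$, depending only on $d,s,\tau,\alpha,\beta$, with the following property. Suppose that $N\ge N_0$, that $\int\pi_\Omega q_{\theta_0}\ge2\tau$, and that a test rejects with probability at most $\alpha$ at $(q_{\theta_0},\pi)$. Then its power is at most $\beta$ at some $p$ with $(p,\pi)\in\cP(s,B,\tau)$ and $\delta(p,\pi)\ge c\rho_N$.
\end{theorem}

Both theorems are proved in Appendix \ref{appC}. Under positivity, the separation can be expressed in terms of the population alone. Let $\pi^0$ be the mechanism under which nothing is missing, so that $\delta(p,\pi^0)$ is the ordinary Hellinger distance from $p$ to the normal family.

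\begin{corollary}
Let $0<\tau\le1/2$ and $\beta<1$. There is a constant $C$ such that the power of (\ref{reject}) is at least $\beta$ whenever $(p,\pi^0)\in\cP(s,B,\tau)$, $\delta(p,\pi^0)\ge C\rho_N$, and $\pi_\Omega\ge\tau$ everywhere.
\end{corollary}

Indeed, $\sqrt\tau H_{\pi^0}\le H_\pi\le H_{\pi^0}$, so $(p,\pi)\in\cP(s,B/\sqrt\tau,\tau)$ and Theorem \ref{main}(c) applies.

\begin{remark}
If $s$ is unknown, put $K=\lceil\log N\rceil$ and run the second stage for each $s'\in\{1/K,2/K,\ldots,K\}$, with $n/K$ in place of $n$ in the definition of $m$ and with the critical value multiplied by $K$. By (\ref{nullbound}) below and Bonferroni's inequality, the level remains $\alpha$. For fixed $s$ and large $N$, the largest $s'\le s$ gives the same polynomial degree as $s$ and, up to bounded factors, the same $m$ and $w_l$. Hence the proof of (c) applies with $\rho_N$ replaced by $(N/\log N)^{-2s/(4s+d)}$.

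The critical values in (\ref{C}) and (\ref{reject}) come from Markov's inequality and are conservative. Our optimality claim concerns rates, not constants.
\end{remark}

\subsection{Application to two-step monotone incomplete data}

Both obstacles described in the Introduction arise already for two-step monotone data.

Let $(X_1,X_2)$ be standard normal, let $X_2$ be observed only when $|X_1|>1$, and put $\tau=P(|X_1|>1)$. The maximum likelihood estimators are consistent, so the kurtosis statistic of Yamada, et al.\ (2015), with unit weights, converges to $3+3\tau+2E(X_1^2;|X_1|>1)$. Its centering constant, which was derived for MCAR data, converges to the smaller number $3+5\tau$. Hence that test rejects a true hypothesis with probability tending to $1$. Theorem \ref{main} applies to this design, although $\pi_\Omega$ vanishes on a set of probability about $0.68$.

A natural remedy is to complete the data by draws from the null model and then apply a complete-data test. The next result, proved in Appendix \ref{appC}, limits what this can achieve, even if the null parameter is known.

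\begin{proposition}\label{barrier}
Let $d\ge2$ and $\beta>\alpha$. There is $c>0$ such that, for all large $N$, some $(p,\pi)\in\cP(s,B,\tau)$ with two-step monotone $\pi$ satisfies $\delta(p,\pi)\ge cN^{-1/4}$ and has the following property. If the missing values are drawn from their conditional distribution under $\phi$, then every test that depends only on the $N$ completed vectors and has level $\alpha$ at $\phi$ has power at most $\beta$ at $p$.
\end{proposition}

For $s>d/4$, all such tests therefore miss the optimal rate by a power of $N$, whereas (\ref{reject}) attains it.

\bigskip
{\noindent{\bf\Large References}
\medskip\parskip=3pt\parindent=0pt

Acharya, J., Daskalakis, C., and Kamath, G. (2015). Optimal testing for properties of distributions. {\it Adv. Neural Inf. Process. Syst.}, {\bf 28}.

Aleksi\'c, D., and Milo\v sevi\'c, B. (2024). To impute or not to? Testing multivariate normality on incomplete dataset: Revisiting the BHEP test. arXiv:2404.07136.

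Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. {\it J. Nonparametr. Stat.}, {\bf 30}, 448--471.

Baringhaus, L., and Henze, N. (1988). A consistent test for multivariate normality based on the empirical characteristic function. {\it Metrika}, {\bf 35}, 339--348.

Ch\'erief-Abdellatif, B.-E., and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449.

Gaigall, D., and W\"ubbolding, P. (2026). A BHEP test for multivariate normality on incomplete data. arXiv:2607.03335.

Gill, R. D., van der Laan, M. J., and Robins, J. M. (1997). Coarsening at random: Characterizations, conjectures, counter-examples. In {\sl Proceedings of the First Seattle Symposium in Biostatistics}, 255--294. Springer, New York.

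Hagrass, O., Sriperumbudur, B. K., and Li, B. (2024). Spectral regularized kernel goodness-of-fit tests. {\it J. Mach. Learn. Res.}, {\bf 25}.

Harchaoui, Z., Bach, F., and Moulines, E. (2007). Testing for homogeneity with kernel Fisher discriminant analysis. {\it Adv. Neural Inf. Process. Syst.}, {\bf 20}.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. {\it Theory Probab. Appl.}, {\bf 31}, 333--337.

Kurita, E., and Seo, T. (2022). Multivariate normality test based on kurtosis with two-step monotone missing data. {\it J. Multivariate Anal.}, {\bf 188}, 104824.

Little, R. J. A., and Rubin, D. B. (2002). {\sl Statistical Analysis with Missing Data} (second edition). Wiley, Hoboken, NJ.

Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. {\it Biometrika}, {\bf 57}, 519--530.

Morikawa, K., Kano, Y., and Sugasawa, S. (2026). On ignorability beyond missing at random: Completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.

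Mourtada, J., and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. {\it C. R. Math.}, {\bf 360}, 1055--1063.

Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. {\it Stat. Med.}, {\bf 16}, 285--319.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. {\it J. Amer. Statist. Assoc.}, {\bf 89}, 846--866.

Rubin, D. B. (1976). Inference and missing data. {\it Biometrika}, {\bf 63}, 581--592.

Schafer, J. L. (1997). {\sl Analysis of Incomplete Multivariate Data}. Chapman \& Hall, London.

Yamada, T., Romer, M. M., and Richards, D. St. P. (2015). Kurtosis tests for multivariate normality with monotone incomplete data. {\it TEST}, {\bf 24}, 532--557. arXiv:1411.7060.
}

\appendix

\section{Asymptotic behavior of the set $\cC$}\label{appA}

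We work in the setting of Remark \ref{canonical}, allowing the $\bE_r$ to vary with $N$. Let $\nu_n$ be the empirical distribution of $(R_j,\bE_{R_j}'\bX_j)$, $j\in I_1$. Let $\bsigma=\partial_\theta\log q_\theta|_{\theta=\iota}$; its components are linearly independent polynomials of degree at most two. The first lemma is deterministic.

\begin{lemma}\label{tight}
Suppose that the $\bE_r$ converge, and that $\nu_n$ converges weakly to the observed-data law of a pair $(p,\pi)$, for the limiting $\bE_r$, with $\int\pi_\Omega p>0$. If $\|\Psi_n(\theta_n)\|_2\to0$, then a subsequence of $\theta_n$ converges to some $\theta\in\Theta$ with $H_\pi(p,q_\theta)=0$.
\end{lemma}

\noindent{\it Proof}. The function $\Psi_n(\theta_n)+e^{-|\bt|^2/2}$ is the characteristic function of a probability measure $G_n$. Along a subsequence it converges almost everywhere to $e^{-|\bt|^2/2}$, so $G_n\to N_d(\bs0,\bI)$ weakly. Moreover, $G_n$ is at least as large as the image of the complete-case part of $\nu_n$ under the map $\theta_n^{-1}\bx=\bA_n\bx+\ba_n$.

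Suppose that $(\bA_n,\ba_n)$ is unbounded. Along a subsequence its norm tends to infinity and its direction converges to some $(\bA,\ba)\ne\bs0$. Then $|\bA_n\bx+\ba_n|\to\infty$ locally uniformly off the closed null set $\{\bA\bx+\ba=\bs0\}$. Since $\int\pi_\Omega p>0$, this contradicts the tightness of $G_n$.

Hence $(\bA_n,\ba_n)\to(\bA,\ba)$ along a subsequence. The image of the nonzero measure $\pi_\Omega p\,d\bx$ under $\bx\mapsto\bA\bx+\ba$ is then bounded by $N_d(\bs0,\bI)$, so $\bA$ is nonsingular and $\theta_n\to\theta\in\Theta$. The function $\cA_\theta e_{\bt}$ is bounded, and jointly continuous in $\theta$, $\bE_r$, and the observation. Passing to the limit and using (\ref{mean}), we find that $(M_\theta f_\theta)\phi$ and $\phi$ have the same Fourier transform. Theorem \ref{ident} completes the proof. $\qed$

\begin{lemma}\label{stage1}
Let $(p_N,\pi_N)\in\cP(s,B,\tau)$ satisfy (\ref{class}) with $\theta_0=\iota$, and suppose that $\delta_N=\delta(p_N,\pi_N)$ satisfies $\sqrt N\delta_N\to\infty$. Then, along a subsequence, one of the following holds:
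\begin{itemize}
\item[(i)] $P(\cC=\emptyset)\to1$.
\item[(ii)] $\delta_N\to0$, and there is a constant $C$ such that, with probability tending to $1$, either $\cC=\emptyset$ or both $|\that-\iota|\le C\delta_N$ and $\ehat\le C/n$.
\end{itemize}
\end{lemma}

\noindent{\it Proof}. Pass to a subsequence along which $\delta_N$ and the $\bE_r$ converge, each $\pi_{N,r}$ converges weak$^*$ in $L^\infty$ to some $\pi_r$, and $p_N\to p$ in $L^1$. The last is possible by the Arzel\`a--Ascoli theorem and the bound $p_N\le B\phi$. Rotations act continuously on $L^1$, so the marginals of $p_N$ along the $\bE_r$ converge in $L^1$, as do those of any fixed integrable function. It follows that $\pi$ satisfies (\ref{mar}), that $\int\pi_\Omega p\ge\tau$, that the observed-data laws converge weakly, and that
$$
H_{\pi_N}(p_N,q_\theta)\to H_\pi(p,q_\theta)\quad\text{for each }\theta .
$$
Therefore $\nu_n$ converges weakly, in probability, to the observed-data law of $(p,\pi)$. Along a further subsequence the convergence is almost sure.

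If $\lim\delta_N>0$, then $H_\pi(p,q_\theta)>0$ for all $\theta$, and Lemma \ref{tight} gives (i).

Suppose that $\delta_N\to0$. Then $H_\pi(p,\phi)=0$, by (\ref{class}). If also $H_\pi(p,q_\theta)=0$, then $q_\theta=\phi$ on a set of positive measure, so $\theta=\iota$. Hence, by Lemma \ref{tight}, $\cC$ is eventually contained in any given neighborhood of $\iota$.

Near $\iota$, the first two $\theta$-derivatives of $\cA_\theta e_{\bt}(O)$ are continuous in all arguments and bounded by $C(1+|\bX|^2)(1+|\bt|^4)$. Since $p_N\le B\phi$, the law of large numbers shows that, with probability tending to $1$, the second derivative of the map $\Psi_n:\Theta\to L^2(\phi)$ is bounded near $\iota$ by a constant. It also shows that the first derivative at $\iota$ converges in probability to $\dot\Psi=E_{\phi,\pi}\,\partial_\theta\cA_\theta e_{\bt}|_{\theta=\iota}$. Differentiating the identity $E_{q_\theta,\pi}\,\cA_\theta e_{\bt}=e^{-|\bt|^2/2}$ at $\iota$, we obtain
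$$
(\dot\Psi\bs\gamma)(\bt)=-\int e_{\bt}\,M_\iota(\bs\gamma'\bsigma)\,\phi .
$$
If this vanishes, then $M_\iota(\bs\gamma'\bsigma)=0$. By (\ref{jensen}), $\int\pi_\Omega(\bs\gamma'\bsigma)^2\phi=0$, and so $\bs\gamma=\bs0$. Thus $\dot\Psi$ is injective. Consequently, there are a fixed ball about $\iota$ and $c>0$ such that, with probability tending to $1$,
\begin{equation}\label{lip}
\|\Psi_n(\theta)-\Psi_n(\theta')\|_2\ge c\,|\theta-\theta'|\quad\text{for all $\theta,\theta'$ in that ball.}
\end{equation}

By (\ref{C}) and (\ref{lip}), $\cC$ has diameter at most $Cn^{-1/2}$. The $\chi^2$-divergence between nearby normal laws is at most a constant times the squared distance between their parameters, so $\ehat\le C/n$. Finally, $|\cA_\iota e_{\bt}|\le1$ gives
$$
\|\Psi_n(\iota)\|_2\le2H_{\pi_N}(p_N,\phi)+O_p(n^{-1/2})\le2B\delta_N+o_p(\delta_N),
$$
and (\ref{lip}) yields $|\that-\iota|\le C\delta_N$. $\qed$

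\section{Moment bounds for $T$}\label{appB}

In this appendix, all expectations are conditional on the first block, and $\cA$, $M$, and $f$ refer to $\theta=\that$. The $\bS_j$ in the other blocks are then independent and identically distributed, with $|\bS_j|^2\le\ell$. Define
$$
\bb=E\bS_j,\qquad\bGamma=E\bS_j\bS_j',\qquad\xi=\bb'\bW\bb,\qquad V=\|\bW^{1/2}\bGamma\bW^{1/2}\|_\HS .
$$
By (\ref{mean}),
\begin{equation}\label{b}
\bb=\ip{\bF}{M(f-1)} .
\end{equation}

\begin{lemma}\label{moments}
We have $E(T\mid\bW)=\xi$ and $\Var(T\mid\bW)\le2\xi V/n+V^2/n^2$. If $(Mf)\phi\le K$, where $K\ge1$, then $EV^2\le K^2v^2$.
\end{lemma}

\noindent{\it Proof}. The means $\bar\bS_3$ and $\bar\bS_4$ are independent, and each has second-moment matrix at most $\bb\bb'+\bGamma/n$. Hence $E(T\mid\bW)=\xi$ and
$$
E(T^2\mid\bW)\le\xi^2+\frac2n\bb'\bW\bGamma\bW\bb+\frac{V^2}{n^2}.
$$
The bound on the variance follows because the operator norm is at most the Hilbert--Schmidt norm, so that
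\begin{equation}\label{op}
\bb'\bW\bGamma\bW\bb\le\xi V .
\end{equation}

We bound $V$ in two ways, corresponding to the two terms in (\ref{v}). By (\ref{jensen}),
$$
\bGamma\le2\int\bF\bF'(Mf+1)\phi\le4K\int\bF\bF'\,d\bz .
$$
Since $\bW\le\bI$, we obtain $V\le\|\bGamma\|_\HS\le4K\|\int\bF\bF'\,d\bz\|_\HS$.

The second bound is a leave-two-out version of an exchangeability argument used for ridge regression by Mourtada and Rosasco (2022). Label the vectors of the second block $\bS_1,\ldots,\bS_n$, and let the columns of $\bU=(\bS_{n+1},\bS_{n+2})$ be two further independent copies. Put
$$
\bA=n\bI+\sum_{j=1}^n\bS_j\bS_j',\qquad\bA_+=\bA+\bU\bU',\qquad\bG=\bU'\bA^{-1}\bU .
$$
As $\bW=n\bA^{-1}$, we have $EV^2=E\,\tr(\bW\bGamma\bW\bGamma)=n^2EG_{12}^2$. Let $\kappa_{ij}=\bS_i'\bA_+^{-1}\bS_j$, $1\le i,j\le n+2$. The Woodbury identity gives $\bU'\bA_+^{-1}\bU=\bI_2-(\bI_2+\bG)^{-1}$, and therefore
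$$
G_{12}=\kappa_{n+1,n+2}\det(\bI_2+\bG),\qquad\det(\bI_2+\bG)\le(1+G_{11})(1+G_{22})\le(1+\ell/n)^2 .
$$
The matrix $(\kappa_{ij})$ has rank at most $k$ and eigenvalues in $[0,1]$, so $\sum_{i,j}\kappa_{ij}^2\le k$. Its off-diagonal entries are identically distributed, so $E\kappa_{n+1,n+2}^2\le k/n^2$. Thus $EV^2\le(1+\ell/n)^4k$. $\qed$

\begin{lemma}\label{size}
For every $s>0$, we have $v\le Cm^{d/2}$, and hence $v/n\le C\rho_N^2$.
\end{lemma}

\noindent{\it Proof}. Level $l$ contains $k_l\le C(l+1)^d(m/2^l)^d$ functions, so $k\le Cm^d$.

Let $s<d/4$. The nonzero eigenvalues of $\int\bF\bF'\,d\bz$ are those of $\sum_lw_l^2Q_l$, where $Q_l$ is the orthogonal projection of $L^2(d\bz)$ onto the span of the functions of level $l$. Therefore
$$
\Big\|\int\bF\bF'\,d\bz\Big\|_\HS\le\sum_lw_l^2\sqrt{k_l}\le Cm^{d/2}\sum_{l\ge0}2^{(2s-d/2)l}(l+1)^{3d+6}\le Cm^{d/2}.
$$

Let $s\ge d/4$. It suffices to show that $\ell\le Cn$. Each point lies in at most one cube of each level, so
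$$
\ell\le Cm^d\sum_{l=0}^J2^{(2s-d)l}(l+1)^{2d+6}.
$$
If $s<d/2$, this is at most $Cm^d\le Cn^{2d/(4s+d)}\le Cn$. If $s\ge d/2$, it is at most $Cm^{2s}(J+1)^{2d+7}=o(n)$. $\qed$

\begin{lemma}\label{approx}
Suppose that, for each $\bz$, the $C^s$-norm of $g$ on the unit lattice cube containing $\bz$ is at most $C(1+|\bz|^2)$. Then there is $\ba\in\mathbb R^k$ with $|\ba|\le Cm^{-s}$ and $\|g-\ba'\bF\|_4\le Cm^{-s}$.
\end{lemma}

\noindent{\it Proof}. For $l\le J$, let $g_l$ be equal, on each dyadic cube of side $2^l/m$, to the Taylor polynomial of $g$ of degree $s_0$ at its center. Let $g_{J+1}=0$. Then
$$
|g-g_l|(\bz)\le C(1+|\bz|^2)(2^l/m)^s,\qquad0\le l\le J+1 .
$$
The function $1_{D_l}(g_l-g_{l+1})$ lies in the span of level $l$. Hence $\sum_{l=0}^J1_{D_l}(g_l-g_{l+1})=\ba'\bF$, where
$$
|\ba|^2=\sum_{l=0}^Jw_l^{-2}\int_{D_l}(g_l-g_{l+1})^2\,d\bz\le Cm^{-2s}\sum_{l\ge0}(l+1)^{-d-2}.
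$$
The boxes $D_l$ increase, so the sum telescopes to $\ba'\bF(\bz)=g_{l(\bz)}(\bz)$. Here $l(\bz)$ is the first $l\le J$ with $\bz\in D_l$, or $J+1$ if there is none. Since $l(\bz)\le|\bz|$, we obtain $|g-\ba'\bF|(\bz)\le Cm^{-s}(1+|\bz|^2)2^{s|\bz|}$, which gives the bound in $L^4(\phi)$. $\qed$

\section{The level and the power of the test}\label{appC}

\subsection{The proof of Theorem \ref{main}}

(a) Let $p=q_{\theta_0}$. By (\ref{mean}), $\cA_{\theta_0}e_{\bt}(O)$ has mean $e^{-|\bt|^2/2}$, and its modulus is at most $1$. Hence $E\|\Psi_n(\theta_0)\|_2^2\le1/n$ and $P(\theta_0\notin\cC)\le\alpha/2$.

Condition on a first block for which $\theta_0\in\cC$. If $\ehat=\infty$, the test does not reject. Otherwise $\int q_{\that}^2/q_{\theta_0}<\infty$, so the normal vector $\bZ=\that^{-1}\bX$ has covariance matrix greater than $\bI/2$. Each $f^{(r)}\phi$ is the product of a marginal density of $\bZ$ and a standard normal density, and is therefore at most $1$. By (\ref{mar}), $(Mf)\phi\le1$, and Lemma \ref{moments} gives $EV^2\le v^2$.

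Let $\Lambda$ be the observed-data likelihood ratio of $q_{\that}$ to $q_{\theta_0}$ for $O_j$. Then $E(\Lambda\bS_j)=\bs0$, by (\ref{mean}), so $\bb=E[(1-\Lambda)\bS_j]$. Also $E(1-\Lambda)^2\le\ehat$, since deleting values by a common mechanism does not increase the $\chi^2$-divergence. By the Cauchy--Schwarz inequality and (\ref{op}),
$$
\xi^2\le\ehat\;\bb'\bW\bGamma\bW\bb\le\ehat\,\xi V .
$$
Thus $\xi\le\ehat V$ and, by Lemma \ref{moments},
\begin{equation}\label{nullbound}
ET^2\le E(\xi+V/n)^2\le v^2(\ehat+1/n)^2 .
\end{equation}
By Markov's inequality, the second stage rejects with conditional probability at most $\alpha/2$.

\smallskip
(b) Almost surely, $\nu_n$ converges weakly to the observed-data law. If $\delta(p,\pi)>0$, then Lemma \ref{tight} shows that $\cC$ is eventually empty. If $\delta(p,\pi)=0$, then for each $N$ the law of the sample is a limit in total variation of null laws.

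\smallskip
(c) If the assertion fails, there is a sequence of sample sizes and of pairs in $\cP(s,B,\tau)$ for which $\delta/\rho_N\to\infty$ and the power is less than $\beta$. As $\delta\le\sqrt2$, we have $N\to\infty$. Put the pairs in canonical form and apply Lemma \ref{stage1}. In case (i) the power tends to $1$, a contradiction. In case (ii), it is enough to prove that the conditional power tends to $1$ along any sequence of first blocks with
$$
|\that-\iota|\le C\delta\to0,\qquad\ehat\le C/n .
$$
By Lemma \ref{size}, the critical value in (\ref{reject}) is then $O(\rho_N^2)=o(\delta^2)$.

Write $p=f_0\phi$, where $\|f_0\|_{C^s}\le B$, and let $\cA$, $M$, and $f$ refer to $\that=(\bmu,\bL)$. Then
$$
f(\bz)=f_0(\that\bz)\,u(\bz),\qquad u(\bz)=\phi(\that\bz)\det\bL/\phi(\bz).
$$
The function $\log u$ is a quadratic polynomial with coefficients $O(\delta)$. Hence
\begin{equation}\label{u}
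f\le Bu,\qquad\|u-1\|_4=O(\delta),\qquad\|u-1-\log u\|_4=O(\delta^2).
\end{equation}
For large $N$, $u\phi$ is a normal density with covariance matrix greater than $\bI/2$. As in (a), $(Mf)\phi\le B(Mu)\phi\le B$. By Lemmas \ref{moments} and \ref{size},
\begin{equation}\label{noise}
V/n=O_p(\rho_N^2)=o_p(\delta^2).
\end{equation}

It remains to bound $\xi$ from below. Put $h=f-1$ and $\chi^2=\ip{h}{Mh}$. By (\ref{delta}) and (\ref{chi}), $\chi\ge\delta$. Apply Lemma \ref{approx} to $g=(f_0\circ\that)(1+\log u)-1$, and put $\Delta=\ba'\bF-h$. Since $m^{-s}=O(\rho_N)$, it follows from (\ref{u}) that
$$
|\ba|=o(\chi),\qquad\|\Delta\|_4=O(m^{-s}+\delta^2)=o(\chi).
$$
By (\ref{b}), (\ref{jensen}), and the Cauchy--Schwarz inequality for the form $\ip{\cdot}{M\cdot}$,
\begin{equation}\label{signal}
\ba'\bb=\chi^2+\ip{\Delta}{Mh}\ge\chi^2-\|\Delta\|_2\,\chi\ge\chi^2/2
\end{equation}
for large $N$.

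Next, $\int h\phi=0$, so $\ba'\bS_j=\cA h+\cA\Delta-\int\Delta\phi$. The last term is $o(\chi)$ and, by (\ref{jensen}), $E(\cA\Delta)^2\le\|\Delta\|_4^2\|f\|_2=o(\chi^2)$. Further,
$$
E(\cA h)^2=\sum_r\int\pi_rf^{(r)}(f^{(r)}-1)^2\phi .
$$
Where $u^{(r)}\le2$, we have $f^{(r)}\le2B$. Where $u^{(r)}>2$, we have
$$
f^{(r)}(f^{(r)}-1)^2\le(Bu^{(r)})^3\le8B^3|u^{(r)}-1|^3 .
$$
By Jensen's inequality and (\ref{u}), $E(\cA h)^2\le2B\chi^2+8B^3\|u-1\|_3^3=O(\chi^2)$. Consequently,
\begin{equation}\label{cost}
E(\ba'\bW^{-1}\ba)=|\ba|^2+E(\ba'\bS_j)^2=O(\chi^2).
\end{equation}

Since $(\ba'\bb)^2\le(\ba'\bW^{-1}\ba)\,\xi$, we deduce from (\ref{signal}) and (\ref{cost}) that $\delta^2/\xi\le\chi^2/\xi=O_p(1)$. By (\ref{noise}) and Lemma \ref{moments}, $T/\xi\to1$ in probability, whereas the critical value is $o_p(\xi)$. Hence the power tends to $1$, a contradiction. $\qed$

\subsection{The proofs of Theorem \ref{lower} and Proposition \ref{barrier}}

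We use the canonical form, with $\cA=\cA_\iota$ and $M=M_\iota$. The following lemma shows that the alternatives constructed below are separated from the whole normal family.

\begin{lemma}\label{sep}
Consider a sequence of pairs $(p,\pi)$ with $\int\pi_\Omega\phi\ge\tau$, $p=(1+h)\phi$, and $|h|\le1/2$. Suppose that $0<\chi^2=\ip{h}{Mh}\to0$ and $\ip{h}{M\bsigma}=o(\chi)$. Then, eventually, $\delta(p,\pi)\ge\chi/4\ge H_\pi(p,\phi)/4$.
\end{lemma}

\noindent{\it Proof}. The second inequality is (\ref{chi}). We claim that
\begin{equation}\label{unif}
\int\pi_\Omega(\sqrt{q_\theta}-\sqrt\phi)^2\ge c\min\{|\theta-\iota|^2,1\},
\end{equation}
where $c$ depends only on $d$ and $\tau$. Otherwise, take a sequence along which the ratio of the integral to the minimum tends to zero and $\pi_\Omega$ converges weak$^*$. If $\theta$ leaves every compact subset of $\Theta$, then $\int\sqrt{q_\theta\phi}\to0$ and the integral is at least $\tau-o(1)$. If $\theta$ has a limit point in $\Theta$ other than $\iota$, the integral has a positive limit along a subsequence. If $\theta$ approaches $\iota$ from a unit direction $\bs\gamma$, the ratio tends to $\frac14\int\pi_\Omega(\bs\gamma'\bsigma)^2\phi>0$. Each case is a contradiction, and (\ref{unif}) follows.

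Suppose that $H=H_\pi(p,q_\theta)<\chi/4$ along a subsequence. Then $H_\pi(\phi,q_\theta)\le2\chi$, so $|\theta-\iota|=O(\chi)$ by (\ref{unif}). The statistic $Y=\cA h(O)$ satisfies $|Y|\le1/2$, $E_pY=\chi^2$, and $E_pY^2\le3\chi^2/2$. In $L^2(\phi)$ we have $q_\theta/\phi-1=(\theta-\iota)'\bsigma+O(\chi^2)$, and $\|Mh\|_2\le\chi$ by (\ref{jensen}). Hence $E_{q_\theta}Y=\ip{Mh}{q_\theta/\phi-1}=o(\chi^2)$. On the other hand, the Cauchy--Schwarz inequality gives
$$
|E_pY-E_{q_\theta}Y|\le H\big(2(E_pY^2)^{1/2}+H/2\big)\le0.7\chi^2,
$$
a contradiction. $\qed$

\medskip\noindent{\it Proof of Theorem \ref{lower}}. We adapt the random-sign construction of Ingster (1987). Choose $K=K(d,\tau)$ so that $\phi$ gives mass at most $\tau$ to the complement of $[-K,K]^d$. Let $\omega$ be smooth and supported in $(0,1)^d$, with $\int\omega=0$ and $\int\omega^2=1$. For $\by\in[0,1]^d$, $\lambda=c_1m^{-s}$, and independent random signs $\varepsilon_{\bs j}$, put
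$$
h=\sum_{\bs j}\varepsilon_{\bs j}h_{\bs j},\qquad h_{\bs j}(\bz)=\lambda\,\omega(m\bz-\bs j-\by)/\phi(\bz),
$$
where $\bs j$ runs over the integer points of $[-Km-2,Km+2]^d$. The $h_{\bs j}$ have disjoint supports, and $\|h_{\bs j}\|_2^2\le C\lambda^2m^{-d}$. For small $c_1$, we have $\|h\|_{C^s}\le1/2$. Then $p=(1+h)\phi$ is a density and $\int\pi_\Omega p\ge\tau$.

For $\bz\in[-K,K]^d$, the average of $h(\bz)^2$ over $\by$ is $\lambda^2/\phi(\bz)^2\ge\lambda^2$. Hence we can fix $\by$ so that, for all choices of signs,
$$
\tau\lambda^2\le\int\pi_\Omega h^2\phi\le\chi^2\le\|h\|_2^2\le C\lambda^2 .
$$
Because the supports are disjoint,
$$
E_\varepsilon|\ip{h}{M\bsigma}|^2=\sum_{\bs j}|\ip{h_{\bs j}}{M\bsigma}|^2\le C\lambda^2m^{-d}.
$$
So $|\ip{h}{M\bsigma}|\le\lambda m^{-d/4}$ for all but a fraction $O(m^{-d/2})$ of the sign vectors. Lemma \ref{sep} applies to arbitrary sequences of mechanisms. Hence, for these sign vectors and all $N$ beyond a bound that does not depend on $\pi$, we have $(p,\pi)\in\cP(s,B,\tau)$ and $\delta(p,\pi)\ge\sqrt\tau\lambda/4\ge c\rho_N$.

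Let $\Lambda$ be the likelihood ratio of the mixture $E_\varepsilon\,p^{\otimes N}$ to $\phi^{\otimes N}$. Under $\phi^{\otimes N}$,
$$
E\Lambda^2=E_{\varepsilon,\varepsilon'}\Big(1+\sum_{\bs j}\varepsilon_{\bs j}\varepsilon'_{\bs j}\|h_{\bs j}\|_2^2\Big)^N\le\exp\Big(\frac{N^2}2\sum_{\bs j}\|h_{\bs j}\|_2^4\Big)\le\exp(Cc_1^4).
$$
For fixed $\pi$, a test based on the incomplete sample is a randomized test based on the complete sample. Its power, averaged over the signs, is therefore at most $\alpha+(e^{Cc_1^4}-1)^{1/2}$. If $c_1$ is small and $N$ is large, the power is at most $\beta$ for one of the sign vectors selected above. $\qed$

\medskip\noindent{\it Proof of Proposition \ref{barrier}}. Let $X_1,\ldots,X_{d-1}$ always be observed. Let $X_d$ be observed with probability $\kappa=c_1N^{-1/2}$ if $0\le X_1\le1$, and with probability $1$ otherwise. Take $p=(1+h)\phi$ with $h(\bx)=a(x_1)b(x_d)$, where $a$ and $b$ are fixed, nonzero, smooth, compactly supported functions. We require that $a$ be supported in $[0,1]$, that $b$ be orthogonal to $1,x,x^2$ under $N(0,1)$, and that $\|h\|_{C^s}\le1/2$.

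Then $P(R=\Omega)>1/2$ under both $p$ and $\phi$, and $Mh=\kappa h$. Hence $\chi^2=\kappa\|h\|_2^2$ and $\ip{h}{M\bsigma}=\kappa\ip{h}{\bsigma}=\bs0$. By Lemma \ref{sep}, $(p,\pi)\in\cP(s,B,\tau)$ and $\delta(p,\pi)\ge cN^{-1/4}$ for large $N$.

By (\ref{mean}), the completed vectors are independent, with density $(1+\kappa h)\phi$ under $p$ and density $\phi$ under $\phi$. The $\chi^2$-divergence between the two completed samples is
$$
(1+\kappa^2\|h\|_2^2)^N-1\le e^{c_1^2}-1,
$$
and the result follows on taking $c_1$ small. $\qed$

\end{document}
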